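# Optimal Off-policy Evaluation for Convex Reward Classes at Every Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Without a reward model, the range of the rewards enters the minimax risk of off-policy evaluation just as noise does. With a consistent model, it asymptotically drops out. We determine what happens in between. Under moment and small-ball conditions on the logged features, we find the minimax error for every convex reward class, every target policy and every noise level $\sigma\ge0$. Up to constants in the error and the sample size, it is the two-point modulus of the class at the inflated noise level $\sigma+\Delta_n$. Here $\Delta_n$ is a local entropy radius that measures how much of the reward function cannot be learned from $n$ samples. A doubly robust estimator attains the bound, with one reward model serving all target policies. The lower bound rests on a theorem that holds for arbitrary logging distributions: leave-one-out prediction error counts as noise, even when rewards are deterministic.

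## 1 Introduction

A contextual bandit log records, for each of $n$ rounds, a context, the action chosen by a *logging policy* $\mu$, and the reward of that action alone. *Off-policy evaluation* is the task of estimating from this log the mean reward of a different *target policy* $\pi$. The direct method (DM) plugs in a fitted reward model. Inverse propensity scoring (IPS) reweights rewards by $\rho=\pi/\mu$. Doubly robust (DR) estimators combine the two (Dudík et al., 2011).

Two extremes are understood. When rewards can be estimated consistently and the context distribution is known, the optimal mean squared error (MSE) is asymptotically $\mathbb E_\mu[\rho^2\sigma^2]/n$, where $\sigma^2$ is the reward variance (cf. Hahn, 1998). Li et al. (2015) and Ma et al. (2022) give finite-sample counterparts for multi-armed bandits. When contexts are continuous and mean rewards are only known to lie in $[0,R_{\max}]$, Wang, Agarwal and Dudík (2017) showed that the minimax MSE is of order $\mathbb E_\mu[\rho^2(\sigma^2+R_{\max}^2)]/n$. They left open the problem of sharp finite-sample lower bounds under realistic reward models.

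For convex classes, one expects the answer to be a modulus of continuity. This is so for fixed designs with Gaussian noise (Donoho, 1994) and for convex sets of distributions (Donoho and Liu, 1991; Polyanskiy and Wu, 2019). Di et al. (2026) obtain related results for offline bandits with unit noise. None of these covers random contexts with small noise, since a mixture of two deterministic reward distributions is not deterministic. At $\sigma=0$ the two-point bound is typically zero, and it misses the $R_{\max}$ term.

Sharp random-design results exist for ellipsoids (Pathak et al., 2024; see also Mou et al., 2023). Mou et al. (2022) bound the MSE of DR by the error of its reward model, and prove local lower bounds under a shattering condition. Structure-agnostic lower bounds (Balakrishnan et al., 2023; Jin and Syrgkanis, 2025) let the adversary use a whole $L^2$ ball, so they do not apply to a given class. This leaves the question: *for a given convex reward class, what takes the place of $R_{\max}$?*

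We show that it is the radius $\Delta_n$ at which the local entropy of the class reaches order $n$. The minimax error is the classical modulus with $\sigma$ replaced by $\sigma+\Delta_n$. The class need not be symmetric, bounded or finite-dimensional, and the importance weights need not have a second moment. Noise inflation of this kind is familiar for product priors (Guo and Verdú, 2005) and for particular debiased estimators (Bellec and Zhang, 2023). Our result is that no estimator avoids it, on any convex class.

The first part of the paper proves the lower bound, which is the main contribution. The second part attains it by adapting known estimators.

## 2 Setup

A context $x$ is drawn from $\lambda$, an action $a$ from $\mu(\cdot\mid x)$, and a reward $r$ from $D(\cdot\mid x,a)$. We write $z=(x,a)\in\mathcal Z$, and use $\mu$ and $\pi$ also for the two joint laws of $z$. The data are $n$ i.i.d. pairs $(z_i,r_i)$.

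A *reward class* $\mathcal F$ is a nonempty convex set of functions on $\mathcal Z$ that are square integrable under $\mu$ and integrable under $\pi$. The value of $\pi$ under the mean reward $f$ is $v(f)=\mathbb E_\pi[f]$. We write $\mathcal G=\mathcal F-\mathcal F$.

A reward model $\hat f$ and a weight function $w$ define the estimator

$$
\hat v=v(\hat f)+\frac1{|I|}\sum_{i\in I}w(z_i)\bigl(r_i-\hat f(z_i)\bigr), \tag{1}
$$

where $I$ indexes the samples not used to fit $\hat f$. The choices $w=0$, $w=\rho$ and $w=\rho\mathbf 1(\rho\le\tau)$ give the known-$\lambda$ versions of DM, DR and the SWITCH-DR estimator of Wang et al. (2017).

## 3 Limits of Evaluation with a Reward Class

### 3.1 Minimax Framework

As in Wang et al. (2017), $\lambda$, $\mu$ and $\pi$ are fixed and known. Given a function $\sigma\ge0$, let $\mathcal R(\sigma,\mathcal F)$ consist of the reward distributions with mean $f\in\mathcal F$ and $\mathrm{Var}(r\mid z)\le\sigma^2(z)$. The *minimax error* is

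$$
e_n=\inf\Bigl\{\varepsilon\ge0:\ \text{some }\hat v\text{ has }\ \mathbb P\bigl(|\hat v-v(f)|>\varepsilon\bigr)\le\tfrac14\ \text{ throughout }\mathcal R(\sigma,\mathcal F)\Bigr\}.
$$

Estimators may be randomized. By Markov's inequality, the minimax MSE is at least $e_n^2/4$.

For a noise profile $s:\mathcal Z\to[0,\infty]$, the *modulus* is

$$
\omega_n(s)=\sup\bigl\{v(h):\ h\in\mathcal G,\ \ \mathbb E_\mu[h^2/s^2]\le1/n\bigr\},
$$

with $0/0=0$. It is nondecreasing in $s$, and $\omega_n(ts)\le t\,\omega_n(s)$ for $t\ge1$.

To let the noise vary across actions, we partition $\mathcal Z$ into *strata* $\mathcal Z_1,\dots,\mathcal Z_K$, on each of which $\sigma$ is constant. The case $K=1$ already contains the main ideas. Let $p_j=\mu(\mathcal Z_j)>0$, let $\mu_j=\mu(\cdot\mid\mathcal Z_j)$, and let $\|\cdot\|_j$ be the norm of $L^2(\mu_j)$.

Let $M_j(b)$ be the largest number of functions in $\mathcal F$ that lie in a $\|\cdot\|_j$-ball of radius $b$ centered in $\mathcal F$ and are pairwise more than $b/2$ apart. The *entropy radius* is

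$$
\Delta_N(z)=\sup\{b>0:\ \log M_j(b)\ge Np_j\},\qquad z\in\mathcal Z_j,
$$

with $\sup\emptyset=0$.

**Assumption 1.** There is $\kappa\ge2$ such that for every stratum $j$, every $k\ge1$, every $\varepsilon>0$ and all $g_1,\dots,g_k\in\operatorname{span}\mathcal G$ that are orthonormal in $L^2(\mu_j)$,

$$
\mathbb E_{\mu_j}[g_1^4]\le\kappa,\qquad
\mu_j\Bigl(\sum_{l\le k}g_l^2\le\varepsilon^2k\Bigr)\le(\kappa\varepsilon)^{k/\kappa}.
$$

### 3.2 Minimax Bounds

We call $\mathcal F$ a *product class* if $\sum_jf_j\mathbf 1_{\mathcal Z_j}\in\mathcal F$ whenever $f_1,\dots,f_K\in\mathcal F$.

**Theorem 1.** *Let Assumption 1 hold. Suppose that either (a) $p_j\ge1/\kappa$ for all $j$, or (b) $\mathcal F$ is a product class. There is a constant $C$, depending only on $\kappa$, such that whenever $n\min_jp_j\ge C\log(2K)$,*

$$
\frac1C\,\omega_n(\sigma+\Delta_{Cn})\ \le\ e_n\ \le\ C\,\omega_n(\sigma+\Delta_{n/C}).
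$$

Condition (a) is automatic when $K=1$.

The lower bound comes from a result that needs neither strata nor Assumption 1. A *finite prior* is a random convex combination $\eta$ of finitely many fixed members of $\mathcal F$. Given points $z_1,\dots,z_{2n}$, we say that $\eta$ is *$(\gamma,q)$-unpredictable at $z_i$* if every measurable predictor $\hat y$ based on the exact values $(\eta(z_l))_{l\ne i}$ and $v(\eta)$ satisfies

$$
\mathbb P\bigl(|\eta(z_i)-\hat y|\ge\gamma\bigr)\ge q.
$$

**Theorem 2.** *Let $\mathcal F$ be convex, and let $\mu$ and $\sigma$ be arbitrary. Fix a finite prior $\eta$, a level $q\in(0,1]$ and $h\in\mathcal G$. Suppose that, with probability at least $3/4$ over i.i.d. $z_1,\dots,z_{2n}\sim\mu$, there are numbers $\gamma_i\ge0$ such that $\eta$ is $(\gamma_i,q)$-unpredictable at each $z_i$ and*

$$
\sum_{i=1}^{2n}\frac{h(z_i)^2}{\sigma(z_i)^2+\gamma_i^2}\le1. \tag{2}
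$$

*Then $e_n\ge c\,q\,|v(h)|$ for an absolute constant $c>0$.*

Taking $\gamma_i=0$ gives the usual two-point bound. A reward function that is random on a fine partition gives the agnostic bound.

**Corollary 1.** *If $\lambda$ has no atoms and $\mathcal F=\{f:0\le f\le R_{\max}\}$, then $e_n\ge c\,\omega_n\bigl(\sqrt{\sigma^2+R_{\max}^2}\bigr)$ for every $n$, with an absolute constant $c>0$.*

**Conditions of the theorem:** Assumption 1 concerns the linear span of the class, not its shape. The small-ball part holds whenever each orthonormal vector $(g_1,\dots,g_k)$ has density at most $L^k$, because a ball of radius $\varepsilon\sqrt k$ has volume at most $(\sqrt{2\pi e}\,\varepsilon)^k$. Hence the assumption holds, with $\kappa$ independent of the dimension, for linear functions of centered features of the following kinds:

- Gaussian features with any covariance;
- log-concave features, by the slicing theorem (Klartag and Lehec, 2025);
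- independent standardized coordinates with bounded densities and fourth moments (Rudelson and Vershynin, 2015).

The assumption survives any change of measure that is bounded above (Lemma 2). It therefore covers per-action models $\langle\theta_a,x\rangle$ with such contexts, with one stratum per action, even under deterministic logging. In that case $\kappa$ depends on $\mu$ only through $\sup_{x,a}\mu(a\mid x)/p_a$. Section 5 shows that the assumption cannot be dropped.

**Comparison of the two sides:** If $\Delta_{n/C}$ and $\Delta_{Cn}$ are comparable, as when the radius decays polynomially, the two bounds match up to a constant. The same rate holds for the MSE, up to an exponentially small term (Section 4).

**Comparison with the agnostic bound:** When $\pi\ll\mu$, Cauchy–Schwarz gives $\omega_n(s)^2\le\mathbb E_\mu[\rho^2s^2]/n$. For the class of Corollary 1 with $R_{\max}>0$, this is asymptotically an equality whenever the right side is finite: take $h$ proportional to $\rho s^2$ and truncate it at $R_{\max}$. This recovers the rate of Wang et al. (2017). A reward class thus helps in two ways. It reduces $R_{\max}$ to $\Delta_n$, and it allows extrapolation, which the modulus measures. Theorem 1 says that there is no further gain.

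**Proof sketch:** Hiding a signal behind a random function is an old idea (Bakhvalov, 1959; Robins and Ritov, 1997; Wang et al., 2017). Those constructions choose the function independently on small cells, which a general convex class does not permit. We use three steps in their place.

First, we turn a large packing of $\mathcal F$ into a self-similar prior. Any $m$ exact linear measurements reveal only $O(m)$ nats about its leading term. This is a form of dimension conservation (Furstenberg, 2008; Feng and Hu, 2009), and it makes each reward unpredictable from the others.

Second, an unpredictable reward might still be discrete, in which case a tiny shift would be detected. We therefore average independent copies of the prior with random weights at all scales. Each reward, given the others, then contains a random Bernoulli convolution. Such convolutions have densities (cf. Peres et al., 2006), and we bound their Fisher information.

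Third, the rewards are strongly dependent, so these one-coordinate bounds do not add up directly. We bag the estimator over half-samples. The stability of bagging (Soloff et al., 2024) lets us add them as though the rewards were independent.

## 4 Attaining the Bound with a Reward Model

### 4.1 The Estimator

Fix a profile $s$ with $0<s\le\infty$ that is constant on strata, and let $\omega=\omega_n(s)$. We fit $\hat f\in\mathcal F$ on the first $\lfloor n/2\rfloor$ samples and apply (1) to the rest. The weights are chosen to satisfy

$$
\sup_{h\in\mathcal G}\bigl|v(h)-\mathbb E_\mu[wh]\bigr|\le\omega,\qquad \mathbb E_\mu[w^2s^2]\le n\omega^2. \tag{3}
$$

The first condition limits the bias and the second limits the variance. This is a population version of augmented minimax linear estimation (Hirshberg and Wager, 2021), tuned to the inflated noise level. The fit $\hat f$ searches a net of $\mathcal F$, following the local entropy and small-ball methods (Birgé, 1983; Mendelson, 2017). We make no claim of computational efficiency.

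### 4.2 Error Bound

**Theorem 3.** *Under Assumption 1, there is $C=C(\kappa)$ such that the following holds. Let $n\ge2$, $s\ge\sigma+\Delta_{n/C}$ and $\omega<\infty$. There exist weights satisfying (3), and a fit $\hat f$ that does not depend on $\pi$, such that for every reward distribution in $\mathcal R(\sigma,\mathcal F)$,*

$$
\mathbb E\bigl[(\hat v-v(f))^2\mid\hat f\bigr]\le C\omega^2
$$

*with probability at least $1-\alpha$, where $\alpha=C\sum_je^{-np_j/C}$.*

If $v(\mathcal F)$ is bounded, clipping $\hat v$ to this interval gives MSE at most $C\omega^2+\alpha\,(\operatorname{diam}v(\mathcal F))^2$.

## 5 Examples

**An $\ell_1$-constrained model.** Let two actions have independent $N(0,I_d)$ features $\phi(x,a)$, and let logging be uniform. Take $\mathcal F=\{\langle\theta,\phi\rangle:\|\theta\|_1\le1\}$. The target policy picks the action with the larger score $\langle\ell,\phi\rangle$, where $\ell$ has $k$ entries equal to $k^{-1/2}$ and the rest zero. Its value is a constant multiple of $\langle\ell,\theta\rangle$.

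Suppose that $n$ is large and $\log d\le n\le d^{0.9}$. Then $\Delta_N^2\asymp(\log d)/n$ for $N\asymp n$. The upper bound is Maurey's covering estimate. The lower bound uses a constant-weight code of vectors with $t\asymp n/\log d$ entries equal to $1/t$. Theorem 1 gives

$$
e_n\asymp\min\Bigl\{\frac1{\sqrt k},\ \ \frac{\sigma}{\sqrt n}+\frac{\sqrt{\log d}}{n}\Bigr\}.
$$

For $k=1$ and deterministic rewards, the two-point bound is zero and IPS has error of order $n^{-1/2}$. The minimax error is of order $\sqrt{\log d}/n$.

**Repeated contexts.** Let $x$ be uniform on $M$ points with $n\ll M\ll n^2$, let $a=\pm1$ be uniform, and let $\sigma=0$. Take

$$
\mathcal F=\{g(x)+\theta a:\ |g|\le1,\ \mathbb Eg=0,\ |\theta|\le1\}.
$$

The policy $a\equiv1$ has value $\theta$. With one stratum, $\Delta_{Cn}\gtrsim1$, so the modulus is at least of order $n^{-1/2}$. Yet with high probability some context appears with both actions, which reveals $\theta$ exactly. Thus $e_n=0$, and Theorem 1 fails without Assumption 1.

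## 6 Conclusion

For convex reward classes with regular features, the part of the reward function that cannot be learned acts as noise. Once it is added to $\sigma$, the classical modulus gives the minimax error, and a doubly robust estimator attains it. Open problems include matching lower bounds at high confidence, classes that couple many rare actions, and an unknown context distribution.

## A Proof of Theorem 1

The upper bound is proved in Appendix B. The lower bound combines Theorem 2 with the following result.

**Theorem 4 (Entropy implies unpredictability).** *Under Assumption 1 there are $c_1,q_1\in(0,1]$, depending only on $\kappa$, with the following property. Let $m\ge1$, let $k$ be a positive multiple of $4$, and suppose that $\log M_j(b)\ge3k+18m$. Then there is a finite prior $\eta$ such that, for every linear map $A:\operatorname{span}\mathcal F\to\mathbb R^m$,*

$$
\inf_{\hat y}\ \mathbb P\bigl(|\eta(z)-\hat y(A\eta)|\ge c_1b\bigr)\ge q_1
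$$

*for all $z\in\mathcal Z_j$ outside a set of $\mu_j$-measure at most $(1+\kappa)e^{-k/(8\kappa)}$.*

All priors below are finite-dimensional. Their conditional laws therefore exist, and we take versions that are jointly measurable in the design points.

*Proof of the lower bound in Theorem 1.* Let $h$ be feasible for $\omega_n(\sigma+\Delta_{Cn})$. Put

$$
n_j=np_j,\qquad m_j=\lceil4\kappa n_j\rceil,\qquad k_j=4\lceil2\kappa n_j\rceil .
$$

For $C$ large we have $3k_j+18m_j\le Cn_j$.

On a stratum where $\Delta_{Cn}=0$, set $b_j=0$ and let $\eta^j$ be any fixed member of $\mathcal F$. On every other stratum, choose $b_j$ with $\log M_j(b_j)\ge Cn_j$, and let $\eta^j$ be the prior of Theorem 4. We take $b_j\ge\Delta_{Cn}/2$ if the radius is finite. If it is infinite, we take $b_j$ so large that $\mathbb E_\mu[h^2\mathbf 1_{\mathcal Z_j}]/b_j^2\le1/(Kn)$. Writing $b(z)=b_j$ on $\mathcal Z_j$, we obtain

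$$
\mathbb E_\mu\bigl[h^2/(\sigma+b)^2\bigr]\le5/n. \tag{4}
$$

In case (a), let $\eta=\eta^J$ for a uniformly random stratum $J$, and put $q=q_1/\kappa\le q_1/K$. A leave-one-out predictor sees $2n\le m_j$ linear measurements. If it errs with probability $q_1$ under $\eta^j$, it errs with probability at least $q$ under $\eta$.

In case (b), let $\eta=\sum_j\eta^j\mathbf 1_{\mathcal Z_j}$ with independent components, and put $q=q_1$. For $z_i\in\mathcal Z_j$, condition on all components except $\eta^j$. If at most $m_j$ of the $2n$ points lie in $\mathcal Z_j$, the predictor sees at most $m_j$ linear measurements of $\eta^j$, including the value. By Chernoff's bound, this count fails with probability at most $e^{-2n_j/3}$.

In both cases the measurements are determined by $(z_l)_{l\ne i}$, which is independent of $z_i$. By Theorem 4 and a union bound, $\eta$ is $(c_1b(z_i),q)$-unpredictable at every $z_i$, except with probability

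$$
\sum_j\bigl(e^{-2n_j/3}+2n_j(1+\kappa)e^{-n_j}\bigr)\le\tfrac18 .
$$

The last inequality uses $n_j\ge C\log(2K)$.

By (4) and Markov's inequality, $\sum_ih(z_i)^2/(\sigma+b)(z_i)^2\le80$ with probability at least $7/8$. Moreover $\sigma^2+c_1^2b^2\ge c_1^2(\sigma+b)^2/2$. Hence Theorem 2 applies to $c_1h/13\in\mathcal G$. Taking the supremum over $h$ finishes the proof. ∎

### A.1 Proof of Theorem 2

Write $h=f_1-f_0$ with $f_0,f_1\in\mathcal F$, and assume without loss of generality that $v(h)>0$. Let $m=2n$.

**Constructing the reward functions.** Let $(c_l)$ be a Poisson process with intensity $(16/q)\,dc/c$ on $(0,c_0]$, where $c_0=q/32$. Mark its points with independent copies $\eta_l$ of $\eta$. Since $\mathbb E\sum_lc_l=1/2$, the event $\mathcal E=\{\sum_lc_l\le1\}$ has probability at least $1/2$. Conditionally on $\mathcal E$, define

$$
B=f_0+\sum_lc_l(\eta_l-f_0),\qquad T=v(B).
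$$

The function $B$ is a convex combination of finitely many members of $\mathcal F$, so $B\in\mathcal F$. For $t_0\in(0,1]$ to be chosen, we compare

$$
f^{(0)}=\tfrac12(B+f_0)\qquad\text{and}\qquad f^{(1)}=\tfrac12(B+f_0+t_0h).
$$

Both belong to $\mathcal F$. We add Gaussian noise of variance $\sigma^2(z)$.

Given the design $z_1,\dots,z_m$, let $Y\in\mathbb R^m$ be the reward vector under $f^{(0)}$. Under $f^{(1)}$ it is $Y+\delta$, where $\delta_i=t_0h(z_i)/2$.

**Reduction to a stable test.** Suppose that $e_n<t_0v(h)/4$, and let $\hat v$ be an estimator that witnesses this. Given $n$ records and $T$, let $\Phi\in[0,1]$ be the probability, over the estimator's own randomness, that

$$
\hat v>\tfrac12\bigl(T+v(f_0)\bigr)+\tfrac14t_0v(h).
$$

For each $B$, the mean of $\Phi$ is at most $1/4$ under $f^{(0)}$ and at least $3/4$ under $f^{(1)}$.

Let $V(y,T)$ be the average of $\Phi$ over all ordered $n$-tuples of distinct indices among the $m$ records $(z_i,y_i)$. Given $B$, each tuple is an i.i.d. sample. Averaging also over the design, we get

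$$
\mathbb EV(Y+\delta,T)-\mathbb EV(Y,T)\ge\tfrac12. \tag{5}
$$

Let $V_i$ be the average of $\Phi$ over the tuples that avoid $i$. It does not depend on $y_i$. We claim that, for all data,

$$
\sum_{i=1}^m(V-V_i)^2\le1. \tag{6}
$$

Draw a tuple uniformly, and put $\chi_i=1$ if it contains $i$ and $\chi_i=-1$ otherwise. Then $V-V_i=\mathrm{Cov}(\Phi,\chi_i)$. The covariance matrix of $\chi$ has unit diagonal and off-diagonal entries $-1/(m-1)$, so its norm is at most $2$. The sum in (6) is therefore at most $2\,\mathrm{Var}(\Phi)\le1$.

**Smoothness of one reward.** Fix a design for which the hypothesis of the theorem holds, and write $\sigma_i=\sigma(z_i)$. For each $i$ with $\sigma_i+\gamma_i>0$, we construct a function $S_i$ of $(Y,T)$ such that

$$
\mathbb E\,\partial_{y_i}\psi(Y,T)=\mathbb E[\psi(Y,T)S_i],\qquad
\mathbb E[S_i\mid Y_{-i},T]=0,\qquad
\mathbb ES_i^2\le\frac{C_1^2}{q^2(\sigma_i^2+\gamma_i^2)} \tag{7}
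$$

for all smooth compactly supported $\psi$. Here $C_1\ge1$ is an absolute constant.

It suffices to find a $\sigma$-field $\mathcal H$ with two properties:

1. It determines $Y_{-i}$, $T$ and $\mathcal E$.
2. Given $\mathcal H$, the reward $Y_i$ has a continuously differentiable density $p$ with $\mathbb E\int p'^2/p=O\bigl(q^{-2}\max(\sigma_i,\gamma_i)^{-2}\bigr)$.

Indeed, we can then take $S_i=-\mathbb E[(p'/p)(Y_i)\mid Y,T,\mathcal E]$. The first two parts of (7) follow by integration by parts, and the third by Jensen's inequality. Conditioning on $\mathcal E$ costs at most a factor of two.

If $\sigma_i\ge\gamma_i$, let $\mathcal H$ contain everything except the Gaussian noise in $Y_i$. The Fisher information is then $1/\sigma_i^2$.

If $\sigma_i<\gamma_i$, put $O(\eta)=((\eta(z_l))_{l\ne i},v(\eta))$. Generate each mark $\eta_l$ in three stages. First draw a value of $O(\eta)$. Then draw $\eta_l^+$ and $\eta_l^-$ independently from the law of $\eta$ given that value. Finally select one of the two by a fair sign $\epsilon_l$. This leaves the law of $\eta_l$ unchanged, and the signs affect neither $Y_{-i}$ nor $T$.

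Let $D_l=\eta_l^+(z_i)-\eta_l^-(z_i)$. Since $\eta_l^-(z_i)$ is a randomized predictor of $\eta_l^+(z_i)$, we have $\mathbb P(|D_l|\ge\gamma_i)\ge q$.

The sign $\epsilon_l$ contributes $\pm A_l$ to $Y_i$, where $A_l=c_l|D_l|/4$. Before conditioning on $\mathcal E$, the positive amplitudes $A_l$ form a Poisson process with intensity

$$
\frac{16}{q}\,\mathbb P\bigl(c_0|D_1|/4\ge A\bigr)\frac{dA}{A}.
$$

On $(0,c_0\gamma_i/4]$ this is at least $16\,dA/A$. By independent thinning, select a set $\Lambda$ of points whose amplitudes have intensity exactly $16\,dA/A$ on that interval.

Let $\mathcal H$ contain everything except the signs indexed by $\Lambda$. Given $\mathcal H$, the reward $Y_i$ is a constant plus $\sum_{l\in\Lambda}\pm A_l$, with independent fair signs. By Lemma 1, its expected Fisher information is $O((q\gamma_i)^{-2})$. This proves (7).

**Shifting all rewards.** By (2), $\delta_i=0$ whenever $\sigma_i=\gamma_i=0$. For smooth compactly supported $\psi$, the first part of (7) therefore gives

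$$
\mathbb E\psi(Y+\delta,T)-\mathbb E\psi(Y,T)=\int_0^1\sum_i\delta_i\,\mathbb E\bigl[\psi(Y+t\delta,T)S_i\bigr]\,dt .
$$

Each side integrates $\psi$ against a finite signed measure. The identity thus extends to all bounded Borel $\psi$.

Take $\psi=V$. By the second part of (7), we may replace $V$ by $V-V_i$ in the $i$-th term. Cauchy–Schwarz, followed by (6), (7) and (2), yields

$$
\bigl|\mathbb EV(Y+\delta,T)-\mathbb EV(Y,T)\bigr|\le\Bigl(\sum_i\delta_i^2\,\mathbb ES_i^2\Bigr)^{1/2}\le\frac{C_1t_0}{2q}.
$$

**Choosing the shift.** Take $t_0=q/(4C_1)$. The last bound is then $1/8$. The remaining designs have probability at most $1/4$, and $0\le V\le1$. So the left side of (5) is at most $3/8$, a contradiction. Hence $e_n\ge q\,v(h)/(16C_1)$. ∎

### A.2 Proof of Theorem 4

All distances are measured in $\|\cdot\|_j$.

**A self-similar prior.** Let $\mathcal U\subset\mathcal F$ be a finite set of at least $e^{3k+18m}$ functions that lie in a ball of radius $b$ and are pairwise more than $b/2$ apart. Let $U_0,U_1,\dots$ be independent and uniform on $\mathcal U$. With $\beta=1/40$, put

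$$
\eta=(1-\beta)\sum_{l\ge0}\beta^lU_l .
$$

This is a finite prior, and $\|\eta-U_0\|_j\le2\beta b=b/20$.

Let $O=A\eta$. Then $O=(1-\beta)AU_0+\beta\tilde O$, where $\tilde O$ is independent of $U_0$ and has the law of $O$. Let $\xi$ be an independent standard Gaussian vector in $\mathbb R^m$, and let $\mathsf h$ denote differential entropy. For $t>0$,

$$
\begin{aligned}
I(U_0;O+\beta t\xi)&=\mathsf h(O+\beta t\xi)-\mathsf h\bigl(\beta(\tilde O+t\xi)\bigr)\\
&=\mathsf h(O+\beta t\xi)-\mathsf h(O+t\xi)+m\log(1/\beta)\ \le\ m\log40 .
\end{aligned}
$$

The entropies are finite because $O$ is bounded. The inequality holds because adding independent noise does not decrease entropy. Mutual information is lower semicontinuous under weak convergence, so letting $t\to0$ gives

$$
I(U_0;O)\le m\log40. \tag{8}
$$

**The posterior avoids every small subspace.** Let $\eta'$ be a conditionally independent copy of $\eta$ given $O$, and put $D=\eta-\eta'$. Then $\|D\|_j\le2b$. We claim that for every fixed subspace $E$ of dimension at most $k$,

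$$
\mathbb P\bigl(\operatorname{dist}(D,E)\le b/20\bigr)\le\tfrac14. \tag{9}
$$

On this event, $U_0$ lies within $b/10$ of the affine space $\eta'+E$. Consider all points of $\mathcal U$ with that property. Their projections onto $\eta'+E$ are more than $0.3b$ apart and lie in a ball of radius $b$. Comparing volumes, there are at most $8^k$ of them.

By (8) and data processing, $I(U_0;\eta')\le m\log40$. Fano's inequality for lists now bounds the probability in (9) by

$$
\frac{m\log40+\log2}{\log|\mathcal U|-k\log8}\le\frac14 .
$$

**A well-conditioned system.** Let $D_1,\dots,D_k$ be independent copies of $D$. Call $l$ *good* if $D_l$ is more than $b/20$ from the span of its predecessors. By (9) and the Azuma–Hoeffding inequality, at least $k/2$ indices are good, except with probability $e^{-k/8}$.

In that case, let $\Gamma$ be the Gram matrix of the first $k/2$ good functions, with eigenvalues $\nu_1\ge\dots\ge\nu_{k/2}$. We have $\det\Gamma\ge(b/20)^k$ and $\operatorname{tr}\Gamma\le2b^2k$. The AM–GM inequality, applied to the largest $k/4$ eigenvalues, gives

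$$
\det\Gamma\le(8b^2\nu_{k/4})^{k/4}.
$$

Hence $\nu_{k/4}\ge c_2b^2$, where $c_2=1/(8\cdot20^4)$. Diagonalizing $\Gamma$ produces orthonormal $g_1,\dots,g_{k/4}\in\operatorname{span}\mathcal G$ such that, for every $z$,

$$
\sum_{l\le k}D_l(z)^2\ge c_2b^2\sum_{l\le k/4}g_l(z)^2 . \tag{10}
$$

**Evaluation at a new point.** Put $\varepsilon=1/(e\kappa)$ and $c_1=\varepsilon\sqrt{c_2}/4$. If $|D_l(z)|<2c_1b$ for all $l$, then (10) gives $\sum_{l\le k/4}g_l(z)^2\le\varepsilon^2k/4$. For an independent $z\sim\mu_j$, Assumption 1 bounds the probability of this by $e^{-k/(4\kappa)}$.

Writing $Q(z)=\mathbb P(|D(z)|<2c_1b)$, we conclude that

$$
\mathbb E_{\mu_j}[Q^k]\le e^{-k/8}+e^{-k/(4\kappa)}\le(1+\kappa)e^{-k/(4\kappa)} .
$$

Define $q_1$ by $1-2q_1=e^{-1/(8\kappa)}$. By Markov's inequality, $Q(z)\le1-2q_1$ outside a set of measure at most $(1+\kappa)e^{-k/(8\kappa)}$.

Fix such a $z$ and any predictor $\hat y(O)$. Whenever $|D(z)|\ge2c_1b$, at least one of $\eta(z)$ and $\eta'(z)$ is at distance at least $c_1b$ from $\hat y(O)$. These two events are equally likely, so each has probability at least $q_1$. ∎

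### A.3 Proof of Corollary 1

Partition the contexts into finitely many cells, so small that $2n$ samples fall in distinct cells with probability at least $7/8$. Split each cell into two parts that contribute equally to $\mathbb E_\pi[R_{\max}]$. Independently in each cell, let $\eta$ equal $R_{\max}$ on a uniformly chosen part and $0$ on the other.

Then $v(\eta)$ is constant. When the samples fall in distinct cells, $\eta$ is $(R_{\max}(z_i)/2,\,1/2)$-unpredictable at each $z_i$.

If $h$ is feasible for the stated modulus, the sum in (2) with these $\gamma_i$ has mean at most $8$. It is therefore at most $64$ with probability at least $7/8$. Theorem 2 applies to $h/8$. ∎

## B Proof of Theorem 3

Let $f$ be the true mean reward, and let $s_j$ and $\sigma_j$ be the values of $s$ and $\sigma$ on $\mathcal Z_j$. On strata with $s_j=\infty$ we set $w=0$ and fit nothing. Below, $j$ ranges over the other strata.

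**A net of the class.** Put $H=np_j/C$. For $b\ge2s_j$ we have $b>\Delta_{n/C}$. So the part of $\mathcal F$ in any ball of radius $b$ centered in $\mathcal F$ is covered by at most $e^H$ balls of radius $b/2$ centered in $\mathcal F$.

Let $\mathcal N_j\subset\mathcal F$ be a maximal set with pairwise distances greater than $2s_j$. Iterating the covering shows that a ball of radius $2^ls_j$ centered in $\mathcal F$ contains at most $e^{lH}$ points of $\mathcal N_j$. In particular, $\mathcal N_j$ is countable. By maximality, some $g_0\in\mathcal N_j$ has $\|g_0-f\|_j\le2s_j$.

**Fitting the reward model.** Let $N$ be the number of first-half samples in $\mathcal Z_j$. By Chernoff's bound, $N\ge np_j/6$ except with probability $e^{-np_j/24}$. Condition on such an $N$. If $C\ge36\kappa$, then $H\le N/(6\kappa)$.

Call $g\in\mathcal N_j$ *consistent* if $|r_i-g(z_i)|\le10s_j$ for at least three quarters of these $N$ samples. On the stratum, $\mathbb E(r-g_0)^2\le5s_j^2$. By Markov's and Hoeffding's inequalities, $g_0$ is consistent except with probability $e^{-2N/25}$.

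If $g$ and $g_0$ are both consistent, then $|g-g_0|\le20s_j$ on at least half of the samples. When $2^{l-1}s_j<\|g-g_0\|_j\le2^ls_j$, Assumption 1 with $k=1$ bounds the probability of this by $2^N(40\kappa2^{-l})^{N/(2\kappa)}$. Summing over all such $g$ and all $l>l_0$ gives at most

$$
\sum_{l>l_0}\exp\Bigl(N\Bigl[\log2+\frac{\log(40\kappa)}{2\kappa}-\frac{l}{6\kappa}\Bigr]\Bigr)\le e^{-N}
$$

for a suitable $l_0=l_0(\kappa)$.

Let $\hat g_j$ be the first consistent element of $\mathcal N_j$, and put $C_0=2^{l_0}+2$. Except with probability $\alpha$, we have $\|\hat g_j-f\|_j\le C_0s_j$ for all $j$.

Choose $\hat f\in\mathcal F$ within $C_0s_j$ of $\hat g_j$ for every $j$. If no such function exists, or some $\hat g_j$ is undefined, use a fixed member of $\mathcal F$. There are countably many possible tuples $(\hat g_j)$, so this choice can be made measurable. On the good event, $f$ itself is a candidate, and hence

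$$
\|\hat f-f\|_j\le2C_0s_j\quad\text{for all }j. \tag{11}
$$

**Choosing the weights.** Let $\|\cdot\|_{\mathcal G}$ be the gauge of the symmetric convex set $\mathcal G$. By the definition of $\omega$, every $h\in\operatorname{span}\mathcal G$ satisfies

$$
|v(h)|\le\omega\|h\|_{\mathcal G}+\omega\sqrt n\,\|h/s\|_{L^2(\mu)} .
$$

By the Hahn–Banach theorem, $v$ is a sum of two linear functionals, bounded respectively by the two terms on the right. By the Riesz theorem, the second has the form $h\mapsto\mathbb E_\mu[wh]$. Here $ws$ lies in the closure of $\{h/s:h\in\operatorname{span}\mathcal G\}$ and has norm at most $\omega\sqrt n$. This proves (3).

On each stratum, $w$ is an $L^2(\mu_j)$ limit of elements of $\operatorname{span}\mathcal G$. Fatou's lemma therefore gives $\mathbb E_{\mu_j}[w^4]\le\kappa\|w\|_j^4$.

**Bias and variance.** Condition on a fit $\hat f$ that satisfies (11). Since $f-\hat f\in\mathcal G$, the bias of (1) is at most $\omega$ by (3). By Cauchy–Schwarz and the fourth-moment bounds, the variance is at most

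$$
\frac2n\sum_jp_j\|w\|_j^2\bigl(\sigma_j^2+\kappa\|\hat f-f\|_j^2\bigr)\le2(1+4\kappa C_0^2)\,\omega^2 .
$$

This proves Theorem 3. ∎

*Proof of the upper bound in Theorem 1.* Let $s=\sigma+\Delta_{n/C}$. We may assume that $\omega_n(s)<\infty$. When $C$ is large, the sample size condition gives $\alpha\le1/8$. If $s>0$ everywhere, the bound follows from Theorem 3 and Markov's inequality.

Otherwise, let $\mathcal Z_0$ be the union of the strata where $s=0$, and let $s^{(t)}$ equal $t>0$ on $\mathcal Z_0$ and $s$ elsewhere. On each such stratum, $\mathcal F$ is finite-dimensional modulo null functions. Indeed, a convex set of dimension $d$ contains a $d$-dimensional ball, so $M_j(b)\ge2^d$ for some $b>0$.

Fix $g_1,\dots,g_d\in\mathcal G$ whose restrictions to $\mathcal Z_0$ form a basis of the restricted span. Let $h$ be feasible for $\omega_n(s^{(t)})$. On $\mathcal Z_0$, it agrees almost everywhere with some $h'=\sum_la_lg_l$, where $\sum_l|a_l|=O(t)$ uniformly in $h$. For small $t$, the function $(h-h')/2$ is feasible for $\omega_n(s)$. Hence

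$$
\limsup_{t\to0}\omega_n(s^{(t)})\le2\omega_n(s).
$$

Applying the previous case to $s^{(t)}$ and letting $t\to0$ finishes the proof. ∎

## C Auxiliary Lemmas

**Lemma 1 (Random Bernoulli convolution).** *Let $(A_l)$ be a Poisson process with intensity $16\,dA/A$ on $(0,a]$, and let $(\epsilon_l)$ be independent fair signs. Almost surely, the law of $\sum_l\epsilon_lA_l$ given $(A_l)$ has a compactly supported $C^2$ density $p$. Moreover $\mathbb E\int p'^2/p\le C/a^2$ for an absolute constant $C$.*

*Proof.* By scaling, take $a=1$. The sum lies in $[-S,S]$, where $S=\sum_lA_l$ satisfies $S>0$ and $\mathbb ES^2<\infty$. Its characteristic function is $\varphi(t)=\prod_l\cos(tA_l)$.

For $t\ge1$ we have $|\int_1^t\cos(2u)\,du/u|\le1$, so $\int_0^t\sin^2u\,du/u\ge(\log t-1)/2$. The product formula for Poisson processes gives

$$
\mathbb E\varphi(t)^2=\exp\Bigl(-16\int_0^{|t|}\frac{\sin^2u}{u}\,du\Bigr)\le\min\{1,(e/|t|)^8\}.
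$$

Put $M=(2\pi)^{-1}\int t^2|\varphi(t)|\,dt$. By Cauchy–Schwarz, $\mathbb E[SM]<\infty$. In particular $M<\infty$ almost surely, and Fourier inversion gives a $C^2$ density with $|p''|\le M$.

For all $y$ and $u$ we have $0\le p(y+u)\le p(y)+p'(y)u+Mu^2/2$. It follows that $p'^2\le2Mp$. Hence $\int p'^2/p\le4SM$, which has finite mean. ∎

**Lemma 2 (Change of measure).** *Suppose that a probability measure $P$ satisfies both inequalities of Assumption 1 on a linear space of functions. If a probability measure $P'$ satisfies $P'\le LP$, then it satisfies them with a constant depending only on $\kappa$ and $L$.*

*Proof.* Clearly $\|g\|_{P'}^2\le L\|g\|_P^2$. Choose $\varepsilon_0>0$ with $L(\kappa\varepsilon_0)^{1/\kappa}\le1/2$. The small-ball bound with $k=1$ gives $\|g\|_{P'}^2\ge\varepsilon_0^2\|g\|_P^2/2$. Together with $\mathbb E_{P'}[g^4]\le L\kappa\|g\|_P^4$, this proves the moment bound.

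Now let $g=(g_1,\dots,g_k)$ be orthonormal under $P'$. Its Gram matrix $\Gamma$ under $P$ satisfies $\Gamma\succeq I/L$. The vector $\Gamma^{-1/2}g$ is orthonormal under $P$, and $|\Gamma^{-1/2}g|^2\le L|g|^2$. Therefore

$$
P'\bigl(|g|^2\le\varepsilon^2k\bigr)\le L\bigl(\kappa\sqrt L\,\varepsilon\bigr)^{k/\kappa}\le\bigl(\kappa L^{\kappa+1/2}\varepsilon\bigr)^{k/\kappa}.
$$

Enlarging $\kappa$ gives the claim. ∎
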